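# ANCHOR FIRST: A SHORT PROOF OF TRANSFER ACROSS THE ORTHOTOPIC SPLIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A representation can be nearly additive on the attribute combinations used for training and far from additive on the others. The main theorem of the LATTICE paper (Anonymous, 2026) bounds the defect on unseen combinations by an imagination gap plus $2\bar{\jmath}-1$ times the training defect, where $\bar{\jmath}$ is the mean number of hard values in a test combination. Its proof uses a family of averaging operators, an exactness lemma and a pushforward lemma. We prove the full theorem, including its two-sided form, from one identity and the triangle inequality. The idea is to sample the training anchor first and build the test combination from it. We also give a one-paragraph proof of the accompanying factorization theorem. Finally, we show that the transfer bound can hold with equality, which the original paper left open.

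## 1 INTRODUCTION

Suppose an encoder has seen a small red circle, a large red circle and a small green circle. To predict its representation of a large green circle, one can start at the first image, called the *anchor*, and add the displacements that lead to the other two. The prediction is exact when the representation is a sum of one term per attribute. LATTICE (Anonymous, 2026) trains encoders toward this additive form and evaluates them on the orthotopic split of Camposampiero et al. (2025).

How much additivity survives on unseen combinations? Theorem 2 of the LATTICE paper answers this with an explicit bound. The only earlier proof we know is in Appendix C.5 of that paper. It starts from a test combination and averages out the anchor, which turns the prediction into a combination of operators. One lemma computes how these operators act on additive maps. A second converts them back into random variables to find where they evaluate the encoder.

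In this work we reverse the order of sampling and keep the anchor until the last step. Exactness on additive maps then holds for each sample, and each evaluation point is uniform by construction. Our contributions are the following:

- We prove the transfer theorem with its original hypotheses and constant, using no auxiliary lemma (Theorem 2).
- We prove the factorization theorem by a minimal counterexample, replacing an induction on attributes that contains a telescoping sum (Theorem 1).
- We show that the coefficient $2\bar{\jmath}-1$ cannot be lowered in general (Proposition 3).

## 2 PROBLEM SETUP

### 2.1 Additive Representations

Let $Y=Y_1\times\cdots\times Y_M$ be a product of finite sets, whose elements are *configurations*. Let $\varphi:Y\to\mathbb{R}^n$ be any map and $\|\cdot\|$ any norm. In LATTICE, $\varphi(y)$ is the mean representation of the images with attributes $y$. We denote by $\mathcal{A}$ the space of *additive* maps $h(y)=\sum_m\alpha_m(y_m)$, and by $y[m\to v]$ the result of setting coordinate $m$ of $y$ to $v$.

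A *cell* consists of four configurations $y^{(a,c)},y^{(a,d)},y^{(b,c)},y^{(b,d)}$ in which one attribute takes values $a\ne b$, another takes values $c\ne d$, and the rest are fixed. The *analogy rule* holds on the cell if

$$\varphi(y^{(b,d)})=\varphi(y^{(a,d)})+\varphi(y^{(b,c)})-\varphi(y^{(a,c)}).\tag{1}$$

A set $Q\subseteq Y$ is *star-shaped about* $o\in Q$ if it is closed under resetting coordinates to their values in $o$.

### 2.2 The Orthotopic Split

Write $Y_m=E_m\sqcup H_m$, with *easy* values $E_m\neq\emptyset$ and *hard* values $H_m$. Some $H_m$ may be empty, but at least two are not. Put $T(y):=\{m:y_m\in H_m\}$. The configurations with $T(y)=T$ form the box

$$B_T:=\prod_{m\in T}H_m\times\prod_{m\notin T}E_m.$$

The training set $S$ is the union of the *strata* $S_0:=B_\emptyset$ and $S_1^{(m)}:=B_{\{m\}}$. The test set $U$ is the union of the boxes with $|T|\ge2$. We write $\mathbb{E}_Q$ for the uniform average over a set $Q$, and let $\sigma$ range over the nonempty strata. The training and test defects are

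$$\varepsilon_{\rm train}(\varphi):=\inf_{h\in\mathcal{A}}\max_\sigma\mathbb{E}_\sigma\|\varphi-h\|,\qquad \varepsilon_{\rm test}(\varphi):=\inf_{h\in\mathcal{A}}\mathbb{E}_U\|\varphi-h\|.\tag{2}$$

An *anchor* of $y\in U$ is a random configuration $o$ that agrees with $y$ outside $T(y)$ and has independent uniform easy values on $T(y)$. The *imagined representation* of $y$ is

$$\Lambda\varphi(y):=\mathbb{E}_o\Big[\varphi(o)+\sum_{m\in T(y)}\big(\varphi(o[m\to y_m])-\varphi(o)\big)\Big].\tag{3}$$

These definitions are those of Anonymous (2026).

## 3 THEORETICAL ANALYSIS

Theorems 1 and 2 are due to Anonymous (2026) and keep their original numbers. Their proofs below are independent of each other.

### 3.1 Additive Structure on the Training Set

**Theorem 1** (*Factorization*). Let $Q\subseteq Y$ be star-shaped. If (1) holds on every cell contained in $Q$, then $\varphi$ agrees on $Q$ with an additive map.

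This covers $Q=Y$. It also covers $Q=S$, which is star-shaped about any $o\in S_0$ because resetting a coordinate to an easy value creates no hard value. The proof is in Appendix B.1.

### 3.2 Transfer to Unseen Combinations

**Theorem 2** (*Transfer*). Let $\bar{\jmath}:=\mathbb{E}_U|T(y)|\le M$. Then

$$\varepsilon_{\rm test}(\varphi)\le\underbrace{\mathbb{E}_U\|\varphi-\Lambda\varphi\|}_{\text{(I) imagination gap}}+\underbrace{(2\bar{\jmath}-1)\,\varepsilon_{\rm train}(\varphi)}_{\text{(II) training term}}.\tag{4}$$

Moreover, every $h\in\mathcal{A}$ satisfies

$$\Big|\,\mathbb{E}_U\|\varphi-h\|-\mathbb{E}_U\|\varphi-\Lambda\varphi\|\,\Big|\le(2\bar{\jmath}-1)\max_\sigma\mathbb{E}_\sigma\|\varphi-h\|.\tag{5}$$

The constant counts training residuals. Imagining a configuration with $j$ hard values uses $j$ neighbors of the anchor once each and subtracts the anchor $j-1$ times. The proof is in Appendix B.2, and Table 1 compares it with the original.

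**Table 1:** Steps of the original proof of Theorem 2 and their replacements.

| Anonymous (2026), Appendix C.5 | This paper |
|---|---|
| Define operators $\mathrm{Av}_A$ and rewrite $\Lambda$ with them | Use (3) as it stands |
| Lemma 9: expand the averaged factors and count coefficients | Changing coordinate $m$ changes only $\alpha_m$ |
| Lemma 10: push forward a test point, a random index and two auxiliary random vectors | Draw the anchor uniformly to begin with |
| Use one decomposition for each direction of (5) | Use one reverse triangle inequality |

### 3.3 Tightness of the Transfer Bound

Remark 4 of Anonymous (2026) leaves the tightness of (4) undecided. The difficulty is that $\varepsilon_{\rm test}$ allows a fresh additive fit on $U$, which may absorb the amplified training error. The next result gives an error that no additive fit reduces.

**Proposition 3** (*Tightness*). Suppose two attributes $p\neq q$ each have at least two easy values. Then some $\varphi$ has zero imagination gap, $\varepsilon_{\rm train}(\varphi)=1$, and

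$$\varepsilon_{\rm test}(\varphi)=\mathbb{E}_U\big[(2|T(y)|-1)\,\mathbf{1}\{p,q\notin T(y)\}\big].$$

In particular, if $H_p=H_q=\emptyset$, both sides of (4) equal $2\bar{\jmath}-1$.

The proof is in Appendix B.3. Equality is also approached when $M\ge4$ and every attribute has hard values. Let $|E_p|,|E_q|\to\infty$ with all other easy and hard sets fixed. The fraction of $U$ on which $p$ or $q$ is hard tends to zero, so the ratio of the two sides of (4) tends to one.

## 4 RELATED WORK

**The original analysis.** Anonymous (2026) is the closest work. It identified the two facts on which our proof also rests: $\Lambda$ reproduces additive maps, and after conditioning on a box its evaluation points are uniform on the strata. Our contribution to Theorem 2 is a route on which neither fact needs a separate calculation. Passing from exactness and stability to an error bound is the pattern of Lebesgue's lemma (DeVore & Lorentz, 1993).

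**Anchored expansions and random anchors.** The bracket in (3) is the first-order anchored expansion (Rabitz & Aliş, 1999; Kuo et al., 2010). Wang (2008) and Rahman (2014) study its mean squared error when the anchor is random and has the same law as the input. Mixing the coordinates of independent samples is standard in sensitivity analysis (Sobol', 2001). The Shapka test of Dinur & Golubev (2019) uses a random anchor and its one-coordinate neighbors to test additivity over $\mathbb{F}_2$. We use the same sampling device, with one sample easy and the other hard.

**Additivity and extrapolation.** Theorem 1 is a form of the classical description of additive functions by mixed differences (cf. Luce & Tukey, 1964), and subtracting an interpolant is a standard way to prove such statements. Lower bounds on the distance to additive functions by alternating sums go back at least to Diliberto & Straus (1951). Mahajan et al. (2025) and Yi et al. (2026) prove exact extrapolation results on affine hulls of the training attributes.

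## 5 CONCLUSIONS

Once the anchor is sampled first, the transfer theorem becomes the triangle inequality for $2|T|-1$ uniformly distributed training residuals. These residuals can all point in the same direction while forming a pattern that no additive map approximates better than zero. A smaller coefficient therefore requires further assumptions on the split or the encoder.

## REFERENCES

Anonymous. LATTICE: Latent imagination for compositional embeddings. Submitted to ICLR 2027, 2026.

Giacomo Camposampiero, Pietro Barbiero, Michael Hersche, Roger Wattenhofer, and Abbas Rahimi. Scalable evaluation and neural models for compositional generalization. In *NeurIPS*, 2025.

Ronald A. DeVore and George G. Lorentz. *Constructive Approximation*. Springer, 1993.

Stephen P. Diliberto and Ernst G. Straus. On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific Journal of Mathematics*, 1(2), 1951.

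Irit Dinur and Konstantin Golubev. Direct sum testing: The general case. arXiv:1904.12747, 2019.

Frances Y. Kuo, Ian H. Sloan, Grzegorz W. Wasilkowski, and Henryk Woźniakowski. On decompositions of multivariate functions. *Mathematics of Computation*, 79:953–966, 2010.

R. Duncan Luce and John W. Tukey. Simultaneous conjoint measurement: A new type of fundamental measurement. *Journal of Mathematical Psychology*, 1:1–27, 1964.

Divyat Mahajan, Mohammad Pezeshki, Charles Arnal, Ioannis Mitliagkas, Kartik Ahuja, and Pascal Vincent. Compositional risk minimization. In *ICML*, 2025.

Herschel Rabitz and Ömer F. Aliş. General foundations of high-dimensional model representations. *Journal of Mathematical Chemistry*, 25:197–233, 1999.

Sharif Rahman. Approximation errors in truncated dimensional decompositions. *Mathematics of Computation*, 83, 2014. arXiv:1310.6769.

Ilya M. Sobol'. Global sensitivity indices for nonlinear mathematical models and their Monte Carlo estimates. *Mathematics and Computers in Simulation*, 55:271–280, 2001.

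Xiaoqun Wang. On the approximation error in high dimensional model representation. In *Winter Simulation Conference*, 2008.

Soheun Yi, Yizhou Lu, Chandler Squires, and Pradeep Ravikumar. Concept modulation models: A unified framework for identifiability and extrapolation. arXiv:2606.18509, 2026.

## A LIMITATIONS

Theorem 2 does not bound the imagination gap, and the new proof does not change this. Nor is (4) tight for every split. When $M=2$, formula (3) is additive on $U=H_1\times H_2$, so term (II) can be dropped. We do not determine the best coefficient for each individual split.

## B PROOFS

The proofs use only the definitions of Section 2.

### B.1 Factorization

*Proof of Theorem 1.* Let $Q$ be star-shaped about $o$. The map

$$h(y):=\varphi(o)+\sum_{m=1}^M\big(\varphi(o[m\to y_m])-\varphi(o)\big)$$

is additive, so it obeys the analogy rule on every cell. It equals $\varphi$ at every configuration that differs from $o$ in at most one coordinate. Suppose $\varphi(y)\ne h(y)$ for some $y\in Q$, and choose such a $y$ differing from $o$ in the fewest coordinates. Then $y_p\ne o_p$ and $y_q\neq o_q$ for some $p\ne q$. Resetting $p$, $q$, or both gives three points of $Q$ that form a cell with $y$. By minimality, $\varphi=h$ at these three points. Rule (1) then gives $\varphi(y)=h(y)$, a contradiction. □

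### B.2 Transfer Across the Split

*Proof of Theorem 2.* Fix $h=\sum_m\alpha_m\in\mathcal{A}$, and put $g:=\varphi-h$ and $\delta:=\max_\sigma\mathbb{E}_\sigma\|g\|$. Fix a nonempty box $B_T\subseteq U$.

Draw $o$ uniformly from $S_0$. Form $y$ by overwriting each coordinate $m\in T$ of $o$ with an independent uniform element of $H_m$, and put $o^m:=o[m\to y_m]$ for $m\in T$. Each of $o$, $o^m$ and $y$ has independent uniform coordinates, so they are uniform on $S_0$, $S_1^{(m)}$ and $B_T$, respectively. The overwritten easy values are independent of $y$, so given $y$, the point $o$ is an anchor of $y$.

The differences $h(o^m)-h(o)=\alpha_m(y_m)-\alpha_m(o_m)$ sum over $m\in T$ to $h(y)-h(o)$. Substituting $\varphi=h+g$ in (3) therefore gives

$$\Lambda\varphi(y)-h(y)=\mathbb{E}\Big[\sum_{m\in T}g(o^m)-(|T|-1)\,g(o)\ \Big|\ y\Big].\tag{6}$$

Each of $g(o^m)$ and $g(o)$ has expected norm at most $\delta$. By the triangle inequality, $\mathbb{E}_{B_T}\|\Lambda\varphi-h\|\le(2|T|-1)\delta$. Averaging over the boxes with weights $|B_T|/|U|$ and using the reverse triangle inequality, we obtain

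$$\Big|\,\mathbb{E}_U\|\varphi-h\|-\mathbb{E}_U\|\varphi-\Lambda\varphi\|\,\Big|\le\mathbb{E}_U\|\Lambda\varphi-h\|\le(2\bar{\jmath}-1)\,\delta.$$

This is (5). Since $\varepsilon_{\rm test}(\varphi)\le\mathbb{E}_U\|\varphi-h\|$, taking the infimum of $\delta$ over $h$ gives (4). □

**Remark 1** (*The best training fit*). The expression $\max_\sigma\mathbb{E}_\sigma\|\cdot\|$ is a norm on the finite-dimensional space of maps $S\to\mathbb{R}^n$. Thus $\varepsilon_{\rm train}(\varphi)$ is a distance to a subspace, and some $h\in\mathcal{A}$ attains it. For this $h$, (5) says that its test error differs from (I) by at most (II), which is the interpretation attached to the original statement.

### B.3 Tightness

The example multiplies the sign pattern in Remark 4 of Anonymous (2026), negative on $S_0$ and positive on the other strata, by a checkerboard in the attributes $p$ and $q$.

*Proof of Proposition 3.* For $m\in\{p,q\}$, let $s_m:Y_m\to\{-1,0,1\}$ equal $1$ at one easy value, $-1$ at another, and $0$ elsewhere. Choose $v\in\mathbb{R}^n$ with $\|v\|=|E_p||E_q|/4$, and set

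$$\chi(y):=s_p(y_p)\,s_q(y_q),\qquad\varphi(y):=(2|T(y)|-1)\,\chi(y)\,v.$$

*Step 1: the gap vanishes.* Fix $y\in U$, let $o$ be its anchor, and put $o^m:=o[m\to y_m]$ for $m\in T(y)$. If $p,q\notin T(y)$, then $\varphi(o)=-\chi(y)v$ and $\varphi(o^m)=\chi(y)v$, so (3) gives $\Lambda\varphi(y)=\varphi(y)$.

Otherwise, assume by symmetry that $p\in T(y)$, so that $\varphi(y)=0$. In each of $o$ and $o^m$, coordinate $p$ is either hard, or uniform on $E_p$ and independent of the other coordinates. Every term of (3) then has mean zero, so $\Lambda\varphi(y)=0$ too.

*Step 2: zero is a best additive fit on every box.* On a nonempty box $B_T$, the coordinates are independent and $s_p,s_q$ have mean zero. Each term $\alpha_m(y_m)$ of an additive map omits at least one of $p$ and $q$, so $\mathbb{E}_{B_T}[\chi h]=0$ for all $h\in\mathcal{A}$. Since $\chi^2=|\chi|\le1$,

$$\mathbb{E}_{B_T}\|\varphi-h\|\ \ge\ \big\|\mathbb{E}_{B_T}[\chi(\varphi-h)]\big\|\ =\ \mathbb{E}_{B_T}\|\varphi\|\ =\ \big|2|T|-1\big|\,\mathbf{1}\{p,q\notin T\}.$$

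Hence $h=0$ attains both infima in (2). The last expression is $1$ on $S_0$ and at most $1$ on the other strata, so $\varepsilon_{\rm train}(\varphi)=1$. Its average over $U$ is the stated value of $\varepsilon_{\rm test}(\varphi)$. □
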